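\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bf A Monotonicity Proof of the Null Distribution of the Eigengap Ratio Test under a Regular Variance Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Zhang, Lan and Tsai (2024) test for the number of communities in a network with a ratio of two eigengaps. Their main theorem states that, under the null hypothesis, this ratio is asymptotically distributed like its counterpart for a Wigner matrix. We show that the theorem is false as stated: a small group of high-degree nodes gives a counterexample. We then prove it, uniformly over all thresholds and with a polynomial rate, under its original conditions and one additional condition on the edge variances. This condition asks that the variances be comparable to the largest edge probability and that the associated Dyson equation have a bounded solution. The proof combines a min--max inequality, the monotonicity of eigengaps under Gaussian noise, and one Gaussian interpolation. It cites local laws for Gaussian matrices, but no universality theorem and no Tracy--Widom limit.
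\end{abstract}

\noindent{\bf KEY WORDS:} Block Models; Dyson Brownian Motion; Eigengap-ratio Test; Gap Monotonicity

\section{INTRODUCTION}

Block models explain the links of a network by a small number of communities (Holland et al., 1983; Karrer and Newman, 2011), and this number must be chosen before a model can be fitted. In these models the adjacency matrix $A\in\mR^{n\times n}$ is symmetric, has zero diagonal, and has independent entries
\begin{equation}
A_{ab}\sim \mathrm{Bernoulli}(P_{ab}),\qquad a<b.
\end{equation}
The number of communities is the rank $K$ of $P$. For example, the degree-corrected stochastic block model (DCSBM) has $P_{ab}=\omega_a\omega_bQ_{g(a)g(b)}$, where $g(a)$ is the community of node $a$ and $Q$ is a $K\times K$ matrix. The stochastic block model (SBM) is the case $\omega_a\equiv1$.

Lei (2016) tested the value of $K$ by fitting an SBM and examining the residual matrix. Wu et al.\ (2024) avoided the fit by using a ratio $T$ of two eigengaps of $A$, in the spirit of Onatski (2009). Their Theorem 1 calibrates $T$ against a Wigner matrix. The argument outlined in their Section 2.2 passes from $A$ to a principal submatrix of the noise and then uses a Tracy--Widom limit for that submatrix. Wu et al.\ (2026) state a version in which only boundedly many noise eigenvalues are involved.

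Three issues arise. First, heterogeneous noise can create outlying eigenvalues of its own, and neither paper excludes this. Second, the 2024 statistic involves a single gap whose index is about $n^{2/5}$. Edge universality (Alt et al., 2020; Bourgade and Huang, 2026) concerns bounded indices, and bulk gap universality (Erd\H{o}s and Yau, 2015; Landon and Yau, 2017) concerns indices of order $n$. The relaxation estimates of Bourgade (2022) reach intermediate indices, but for generalized Wigner matrices. Third, sparse Bernoulli entries violate the moment assumptions of the local laws for general variance profiles in Ajanki et al.\ (2017) and Alt et al.\ (2020).

In this paper, we show that the first issue makes the theorem false as stated, in both versions (Theorem 2). We then add one condition on the variances and prove the 2024 theorem over its whole range of ranks and sparsity levels (Theorem 1); see Table 1.

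\begin{table}[ht]
\centering\footnotesize
\caption{The three statements of the null distribution.}
\begin{tabular}{l|c|c|c}
\toprule
Feature & This paper & Wu et al.\ (2024) & Wu et al.\ (2026)\\
\midrule
$K_{\max}\approx n^{2/5}$ & yes & yes & no\\
$K_{\max}-K_0$ fixed & for positive semidefinite $P$ & no & yes\\
Convergence in $x$ & uniform & pointwise & pointwise\\
Excludes outliers of the noise & yes & no & no\\
\bottomrule
\end{tabular}
\end{table}

The main idea is that widening the gaps of a matrix can only widen the gaps obtained after adding Gaussian noise. Hence a gap of the noise matrix is essentially dominated by a gap of a smaller Gaussian orthogonal ensemble (GOE). Planting a few artificial spikes shows, by the same principle, that the gaps essentially decrease with their index. The mean of one gap is then determined by the sum of its neighbors, which telescopes. Finally, two stochastically ordered variables with nearly equal means have nearly equal laws. These observations replace the usual relaxation analysis of Dyson Brownian motion. One short min--max inequality handles both the artificial spikes and the signal $P$.

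Several ingredients are due to others. Gap monotonicity appears in Mangoubi and Vishnoi (2023) and Aggarwal and Huang (2023). The closeness of non-outlying eigenvalues to those of the noise is the eigenvalue sticking of Knowles and Yin (2013). Our interpolation follows Lytova and Pastur (2009), with smoothed eigenvalues as in Landon et al.\ (2020) and a cutoff inside the test function as in Tao and Vu (2011). The passage from a mean-square bound to an entrywise bound in Lemma 3 and Section S.5 is adapted from Ajanki et al.\ (2019). We prove all of these in the form needed. The main quoted inputs are listed in Section S.1.

\section{METHOD AND THEORETICAL PROPERTIES}

\subsection{Hypothesis Testing}

The hypotheses are $H_0:K=K_0$ and $H_1:K_0<K\le K_{\max}$. Unless stated otherwise, we use the choice of Wu et al.\ (2024),
\begin{equation}\label{kmax}
K_{\max}=\max\{K_0+4,\lfloor n^{2/5}\rfloor\}.
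\end{equation}

\subsection{The Eigengap Ratio}

Let $\lambda_1\ge\lambda_2\ge\cdots$ denote ordered eigenvalues, and put $m=K_{\max}-K_0$. The statistic and its reference are
\[
T=\frac{\lambda_{K_0+1}(A)-\lambda_{K_{\max}+1}(A)}{\lambda_{K_{\max}+1}(A)-\lambda_{K_{\max}+2}(A)},
\qquad
T_W=\frac{\lambda_{1}(W)-\lambda_{m+1}(W)}{\lambda_{m+1}(W)-\lambda_{m+2}(W)}.
\]
Here $W$ is symmetric with independent $N(0,1/n)$ entries on and above the diagonal. The proofs also cover the GOE, and any fixed standardized entry distribution with all moments finite. We set $T=\infty$ if its denominator vanishes, and write $F_T$ and $F_{T_W}$ for the distribution functions.

\subsection{Asymptotic Null Distribution}

Let $\rho=\max_{a,b}P_{ab}$, $q=\sqrt{n\rho}$ and $s_{ab}=P_{ab}(1-P_{ab})/\rho$. Let $\tilde\lambda_K(P)$ be the smallest modulus of a nonzero eigenvalue of $P$. The first three conditions below are those of Wu et al.\ (2024).

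\begin{itemize}
\item[(C1)] $P$ is symmetric with entries in $(0,1)$.
\item[(C2)] $n^{2/3}\rho\to\infty$, and $K=O(n^{1/12-\psi})$ for a constant $0<\psi\le1/12$.
\item[(C3)] $\tilde\lambda_K(P)\ge c_3n/K$ for a constant $c_3>0$.
\item[(C4)] There are constants $c_4,C_4>0$ such that $\min_{a,b}s_{ab}\ge2c_4$ and the following holds. For $0\le t\le c_4$ and $\im z>0$, the unique solution with $\im M_a>0$ of
\begin{equation}\label{dyson}
-\frac1{M_a(z)}=z+\frac{P_{aa}}q+\frac1n\sum_b(1+\delta_{ab})(s_{ab}-t)M_b(z)
\end{equation}
satisfies $\max_a|M_a(z)|\le C_4$.
\end{itemize}

Condition (C4) is the usual assumption behind a square-root spectral edge (Ajanki et al., 2017; Alt et al., 2020), imposed also after a small constant is subtracted from the variances. Suppose that the $s_{ab}$ are bounded away from zero. Section S.5 then verifies (C4) for SBMs with communities of size proportional to $n$, for DCSBMs on such communities with evenly spread degree parameters, and for the balanced planted partition model with any $K$.

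\begin{theorem}
Assume (C1)--(C4), and let $K_{\max}$ be given by \eqref{kmax}. Under $H_0$, there is a constant $c>0$ such that
\[
\sup_{x\in\mR}|F_T(x)-F_{T_W}(x)|=O(n^{-c}).
\]
The same holds if (C2) and (C3) are replaced by the requirement that, for some constants $\tau,c_3>0$,
\begin{equation}\label{weak}
K+\rho^{-1}\le n^{-\tau}(n/m)^{1/3},\qquad \tilde\lambda_K(P)\ge c_3n\rho/K .
\end{equation}
\end{theorem}

Thus the test that rejects above the upper $\alpha$-quantile of $T_W$ has asymptotic size $\alpha$. Uniformity is needed for this conclusion, because the quantile diverges and both distribution functions tend to zero at each fixed $x$. We read the relation $F_T(x)\sim F_{T_W}(x)$ of Wu et al.\ (2024) as saying that the difference vanishes, in agreement with the 2026 formulation. We make no claim about the quotient of the two vanishing probabilities at a fixed $x$.

\begin{remark}\rm
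Conditions (C2) and (C3) imply \eqref{weak}. Indeed, $n^2\rho^2\ge\|P\|_F^2\ge c_3^2n^2/K$, so $\rho\ge c_3K^{-1/2}$. Hence $K+\rho^{-1}=O(n^{1/12})$, and $\tau=1/30$ works. It therefore suffices to prove the second assertion of Theorem 1.
\end{remark}

\begin{remark}\rm
Suppose instead that $m\ge1$ is fixed and $P$ is positive semidefinite. Under $H_0$, (C1), (C4) and \eqref{weak}, we still have $\sup_x|F_T(x)-F_{T_W}(x)|\to0$. This complement is proved at the end of Section S.3. Unlike Theorem 1, it uses a known edge universality theorem.
\end{remark}

\subsection{Failure Without Condition (C4)}

\begin{theorem}
Let $K_{\max}$ be given by \eqref{kmax}, and fix $x>0$. There is a sequence of DCSBMs satisfying $H_0$, (C1)--(C3) and $\min P_{ab}\asymp\max P_{ab}$ for which
\[
F_T(x)\to1,\qquad F_{T_W}(x)\to0.
\]
One may take either $K=1$ and $\rho\asymp1$, or $K\asymp n^{1/20}$ and $\rho\to0$. If $m\ge1$ is fixed instead, there are again such models with $F_T(x)\to1$, while $\lim F_{T_W}(x)<1$ for small $x$.
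\end{theorem}

So the 2024 statement fails whether $\sim$ refers to a difference or a quotient. The last assertion, with $K=1$, contradicts Theorem 1 of Wu et al.\ (2026).

\section{CONCLUDING REMARKS}

Two questions remain open. First, (C4) cannot simply be dropped, but we do not claim that it is the weakest repair. Second, (C3) as stated already forces $\rho\gg n^{-1/24}$. If it is rescaled as in \eqref{weak}, Theorem 1 reaches $\rho\ge n^{-1/5+\epsilon}$ for any $\epsilon>0$, but not the whole range $\rho\gg n^{-2/3}$ suggested by (C2).

\section*{SUPPLEMENTARY MATERIAL}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

Section S.1 fixes notation and states the quoted results, and Section S.2 proves five lemmas. Theorems 1 and 2 are proved in Sections S.3 and S.4. Section S.5 gives criteria for (C4).

\section{Notation and Quoted Results}

An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-C})$ for every $C$. We write $\xi\prec\xi'$, or $\xi=O_\prec(\xi')$, if $|\xi|\le n^\epsilon\xi'$ w.o.p.\ for every $\epsilon>0$. Such bounds pass to expectations for the variables we average, whose moments grow at most polynomially in $n$. For random vectors, $\xi\approx\xi'$ means that $|\E F(\xi)-\E F(\xi')|=O(n^{-c})$ for some $c>0$, uniformly over 1-Lipschitz $F$ with $|F|\le1$. Put
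\[
g_i=\lambda_i-\lambda_{i+1},\quad \Delta_i=\frac{(i+1)^{2/3}-i^{2/3}}{n^{2/3}},\quad \theta=\Big(\frac mn\Big)^{1/3},\quad \Delta=\frac1{n\theta}\asymp\Delta_m .
\]

In Sections S.1--S.3 we assume $H_0$, (C1), (C4) and \eqref{weak}, with $\tau\le1/30$ without loss of generality. Write $B=P/q=U\Sigma U^\top$, where $U$ has $K$ orthonormal columns, and let $p$ be the number of positive eigenvalues of $B$. Then
\begin{equation}\label{scales}
n^{-1/3}\le\theta\le n^{-1/5},\quad K\theta\le n^{-\tau},\quad \theta/\rho\le n^{-\tau},\quad q\theta\ge n^{\tau/2},\quad \|\Sigma^{-1}\|\le CK/q\to0 .
\end{equation}
Also, for each coordinate vector $e_a$,
\begin{equation}\label{inc}
|U^\top e_a|\le |Pe_a|/\tilde\lambda_K(P)\le CK/\sqrt n .
\end{equation}

Let $Z_N$ be the $N\times N$ GOE with entry variances $(1+\delta_{ab})/n$. Let $H_t$ be the symmetric matrix with independent Gaussian entries, mean $-\diag(P)/q$ and variances $(1+\delta_{ab})(s_{ab}-t)/n$. Put $H=H_t|_{t=0}$. Then $H+B$ has the same mean and off-diagonal variances as $A/q$. Moreover, $H$ has the law of $H_t+\sqrt tZ_n$ with independent summands.

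\medskip\noindent{\bf Local law} (Alt et al., 2020, Theorems 2.6 and 4.1, Corollaries 2.7--2.9 and 4.3). By (C4), $H_t$ satisfies Assumptions (A)--(G) of that paper, and its rightmost edge is regular by their Remark 2.5. Let $f$ be the density with Stieltjes transform $n^{-1}\sum_aM_a$, let $L$ be the right endpoint of its support, and define $\gamma_i$ by $n\int_{\gamma_i}^Lf=i$. For some $h\asymp1$ and small $u\ge0$, we have $f(L-u)=\frac32h^{-3/2}\sqrt u+O(u)$. Integration gives, for $1\le i\le cn$,
\begin{equation}\label{quant}
L-\gamma_i\asymp(i/n)^{2/3},\qquad \gamma_i-\gamma_{i+1}=h\Delta_i\{1+O((i/n)^{1/3})\}.
\end{equation}
For these $i$ and deterministic unit vectors $x,y$, the eigenvalues and unit eigenvectors $v_i$ of $H_t$ satisfy
\begin{equation}\label{rig}
\lambda_i(H_t)-\gamma_i\prec\Delta_i,\qquad (x^\top v_i)^2\prec1/n .
\end{equation}
For $|z-L|\le c$ and $\im z\ge n^{-9/10}$,
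\begin{equation}\label{law}
x^\top\{(H_t-z)^{-1}-M\}y\prec|z-L|^{1/2}+(n\im z)^{-1},\qquad M=\diag(M_a(L)).
\end{equation}
We abbreviate $M_a(L)$ to $M_a$. Each $M_a(\cdot)$ is the Stieltjes transform of a probability measure on the bounded support of $f$, so $-C\le M_a\le-c$. Also $\|H_t\|\le C$ w.o.p. From now on $\gamma_i,h,L,M$ refer to $H$, and $\gamma_i^t,h_t$ refer to $H_t$.

\medskip\noindent{\bf GOE rigidity} (Erd\H{o}s et al., 2012). Let $\bar Z=\sqrt{n/N}Z_N$, where $n^{1/2}\le N\le n$. Let $f_*(x)=\sqrt{4-x^2}/(2\pi)$ and $N\int_{\beta_i}^2f_*=i$. Then, for all $i\le N$,
\begin{equation}\label{goe}
\lambda_i(\bar Z)-\beta_i\prec N^{-2/3}\min(i,N+1-i)^{-1/3}.
\end{equation}

\medskip\noindent{\bf Cumulant expansion} (Lytova and Pastur, 2009). If $\xi$ is centered with cumulants $\kappa_r$ and $F$ is smooth, then for each fixed $D$,
\begin{equation}\label{cum}
\E\,\xi F(\xi)=\sum_{r=2}^D\frac{\kappa_r}{(r-1)!}\E F^{(r-1)}(\xi)+O\big(\E|\xi|^{D+1}\sup|F^{(D)}|\big).
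\end{equation}

We treat $Y=A/q$ and $Y=W$ together. For $Y=W$, take $H=Z_n$, $H_t=\sqrt{1-t}\,Z_n$, $B=0$ and $\rho=1$, and read $(K,K_{\max},p)$ as $(0,m,0)$. All the statements above remain valid. For a symmetric matrix $X$, define
\[
V(X)=(V_1,V_2)=\Big(\frac{\lambda_{K+1}(X)-\lambda_{K_{\max}+1}(X)}{\theta^2},\ \frac{g_{K_{\max}+1}(X)}{\Delta}\Big).
\]
In both cases the eigengap ratio is $mV_1(Y)/V_2(Y)$.

\section{Five Lemmas}

The first lemma shows that a strong low-rank perturbation does little more than relabel the eigenvalues.

\begin{lemma}
Let $X$ be symmetric with ordered eigenvalues $\mu_i$, orthonormal eigenvectors $v_i$ and $\|X\|\le\Lambda$. Let $B$ be any symmetric matrix with exactly $p$ positive eigenvalues, all at least $6\Lambda$, and let $\Pi$ be the orthogonal projection onto its range. If $0<\delta\le\Lambda$ and
\[
\varepsilon:=\sum_{i\le j}\frac{|\Pi v_i|^2}{\mu_i-\mu_j+\delta}\le\frac1{12\Lambda},
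\]
then $\mu_j-\delta\le\lambda_{p+j}(X+B)\le\mu_j$.
\end{lemma}

\begin{proof}
The upper bound is Weyl's inequality. Put $\mathcal Q(x)=x^\top(X-\mu_j+\delta)x$ and $\mathcal V=\mathrm{span}(v_1,\dots,v_j)$. For $v\in\mathcal V$, Cauchy--Schwarz gives $|\Pi v|^2\le\varepsilon\mathcal Q(v)\le|v|^2/4$. In particular, the sum $\mathcal V+\mathrm{range}(B)$ is direct.

Write a vector of this sum as $x=v+w$, where $v\in\mathcal V$ and $w$ is the component orthogonal to $\mathcal V$ of some $u\in\mathrm{range}(B)$. Then $\frac34|u|^2\le|w|^2=w^\top u\le|\Pi w||u|$. Hence $|w|^2\le\frac43|\Pi w|^2\le3|\Pi x|^2+3\varepsilon\mathcal Q(v)$, and
\[
\mathcal Q(x)\ge\mathcal Q(v)-2\Lambda|w|^2\ge-6\Lambda|\Pi x|^2 .
\]
The vectors $x$ that are also orthogonal to the negative eigenspace of $B$ form a space of dimension at least $p+j$. On it $x^\top Bx\ge6\Lambda|\Pi x|^2$, so the min--max principle gives the lower bound.
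\end{proof}

Suppose that $\Lambda$ is a constant and that, for $i\le j$, each $\mu_i$ lies within $O_\prec(\Delta_i)$ of a deterministic point, these points having gaps $\asymp\Delta_i$. Then $\mu_i-\mu_j\ge c(j-i)\Delta_j$ w.o.p.\ whenever $j-i\ge n^\epsilon$. Therefore $\sum_{i\le j}(\mu_i-\mu_j+\delta)^{-1}\prec\delta^{-1}+\Delta_j^{-1}$. Taking $\delta=n^\epsilon\alpha$ in Lemma 1 yields
\begin{equation}\label{stick}
\max_{i\le j}|\Pi v_i|^2\prec\alpha\le n^{-c}\Delta_j\quad\Longrightarrow\quad\lambda_{p+j}(X+B)=\mu_j+O_\prec(\alpha).
\end{equation}
For the signal $B=P/q$, \eqref{rig} allows $\alpha=K/n\le n^{-\tau}\Delta$. Thus
\begin{equation}\label{signal}
\lambda_{p+j}(H+B)=\lambda_j(H)+O_\prec(n^{-\tau}\Delta),\qquad 1\le j\le Cm .
\end{equation}

The second lemma is the known gap monotonicity.

\begin{lemma}
Let $x\in\mR^{N'}$ and $y\in\mR^N$ have nonincreasing coordinates, where $N\le N'$. Suppose that $x_i-x_{i+1}\le y_i-y_{i+1}$ for all $i<N$. Then, for $t>0$ and $j<N$, the gap $g_j(\diag(x)+\sqrt tZ_{N'})$ is stochastically smaller than $g_j(\diag(y)+\sqrt tZ_N)$.
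\end{lemma}

\begin{proof}
By approximation we may assume that neither vector has ties. The two spectra are the values at time $t$ of Dyson Brownian motions, whose particles never collide (Anderson et al., 2010, Section 4.3):
\[
dx_i=\sqrt{2/n}\,d\mathcal B_i+\frac1n\sum_{l\ne i}\frac{dt}{x_i-x_l}.
\]
Drive $x_i$ and $y_i$ by the same Brownian motion for $i\le N$. The gap $g_i=x_i-x_{i+1}$ has drift
\[
\frac1n\Big\{\frac2{g_i}-\sum_{l\ne i,i+1}\frac{g_i}{(x_i-x_l)(x_{i+1}-x_l)}\Big\}.
\]
This is nondecreasing in every other gap, and the particles $l>N$ only decrease it. So the differences $d_i=(y_i-y_{i+1})-(x_i-x_{i+1})$ are differentiable and satisfy $d_i'\ge\sum_{l<N}c_{il}d_l$. Here the coefficients are continuous in time, and $c_{il}\ge0$ for $l\neq i$. The fundamental matrix of such a system has nonnegative entries, so every $d_i$ stays nonnegative.
\end{proof}

The third lemma controls the sensitivity to the initial vector. From here on, let
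\[
t=n^{-\tau/4},\qquad N=\lfloor nt\rfloor .
\]

\begin{lemma}
Assume \eqref{kmax}. Let $x$ be the ordered spectrum of $H_t$, let $\|x'-x\|_\infty\prec n^{-2/3}$, and let $Z_n$ be independent of $(x,x')$. Then the unit eigenvectors of $X'=\diag(x')+\sqrt tZ_n$ satisfy $v_i(a)^2\prec t^2\Delta$ for $i\le2m$ and $a\le N$.
\end{lemma}

\begin{proof}
Fix a small $\epsilon>0$. Put $\eta=n^{-2/3+\epsilon}$, $z=\gamma_i+\ii\eta$, $G=(X'-z)^{-1}$ and $\mu=n^{-1}\tr G$. The spectrum of $\diag(x)+\sqrt tZ_n$ has the law of that of $H$, and the spectrum of $X'$ differs from it by $O_\prec(n^{-2/3})$. So \eqref{quant}--\eqref{law} give, w.o.p.,
\[
|\lambda_i(X')-\gamma_i|\le\eta,\qquad n\eta\im\mu\ge cn^\epsilon,\qquad \im\mu\prec n^{-1/5}.
\]
The middle bound holds because at least $cn^\epsilon$ eigenvalues lie within $\eta$ of $\gamma_i$.

Schur's formula reads $1/G_{aa}=x_a'+\sqrt t(Z_n)_{aa}-z-tu_a$. Here $u_a$ is the quadratic form of the resolvent $G^{(a)}$ of the $a$th minor, evaluated at an independent $N(0,I/n)$ vector. Gaussian concentration and interlacing give
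\[
u_a-\mu\prec\frac{\|G^{(a)}\|_F}n+\frac1{n\eta}\le C\Big(\frac{\im\mu}{n\eta}\Big)^{1/2}.
\]
Hence $|u_a-\mu|\le\frac12\im\mu$ w.o.p. Averaging the identity $\im G_{bb}=|G_{bb}|^2(\eta+t\im u_b)$ over $b$, we obtain
\begin{equation}\label{l2}
n^{-1}\textstyle\sum_b|G_{bb}|^2\le2/t .
\end{equation}
Schur's formula also gives $|1/G_{aa}-1/G_{bb}|\le|x_a-x_b|+O_\prec(n^{-1/5})$.

Let $a\le N$. By \eqref{quant} and \eqref{rig} for $H_t$, at least $cnt^{9/2}$ indices $b$ satisfy $|x_a-x_b|\le t^3$. If $|G_{aa}|>t^{-3}$, each of them has $|G_{bb}|\ge t^{-3}/3$. The left side of \eqref{l2} is then at least $ct^{-3/2}$, a contradiction. Thus $|G_{aa}|\le t^{-3}$ w.o.p., and
\[
v_i(a)^2\le2\eta\im G_{aa}\le2\eta t^{-6}(\eta+2\im\mu)\prec n^{\epsilon}t^{-6}n^{-13/15}.
\]
Since $\Delta\asymp n^{-4/5}$ and $t^8\ge n^{-1/15}$, the claim follows.
\end{proof}

The fourth lemma lets us pass from Lipschitz test functions to distribution functions.

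\begin{lemma}
For $j\le N/2$ and any $\epsilon>0$, the density of $g_j(\bar Z)$ is $O(N^{2/3+\epsilon}j^{1/3})$.
\end{lemma}

\begin{proof}
The ordered eigenvalues have density $\pi\propto\prod_{i<l}(\lambda_i-\lambda_l)e^{-N\sum\lambda_i^2/4}$. Translating $\lambda_1,\dots,\lambda_j$ upwards changes only the $j$th gap, and the derivative of $\log\pi$ in this direction is
\[
S=\sum_{i\le j<l}\frac1{\lambda_i-\lambda_l}-\frac N2\sum_{i\le j}\lambda_i .
\]
On each line in this direction, $\pi$ is bounded by the integral of $S_-\pi$ along the line, where $S_-=\max(-S,0)$. Integrating over the lines bounds the density of $g_j$ by $\E S_-$.

By \eqref{goe}, w.o.p.\ $|\lambda_i-x|\le e(x):=N^{\epsilon-1}/f_*(x)$ for all $i$ and $x\in[\beta_i,\beta_{i-1}]$. By convexity of $1/u$,
\[
\frac S{N^2}\ge\iint_{\substack{y<\beta_j<x\\x-y\ge1/N}}\Big\{\frac1{x-y}-\frac{e(x)+e(y)}{(x-y)^2}\Big\}f_*(x)f_*(y)\,dx\,dy-\int_{\beta_j}^2\frac{x+e(x)}2f_*(x)\,dx .
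\]
Without $e$ and without the restriction $x-y\ge1/N$, the right side vanishes. This follows from antisymmetry and $\mathrm{p.v.}\!\int f_*(y)(x-y)^{-1}dy=x/2$. Let $\kappa=2-\beta_j\asymp(j/N)^{2/3}$. Given $u=x-y$, the variable $x$ ranges over a length at most $\min(u,\kappa)$, and $f_*(x),f_*(y)\le\sqrt{\kappa+u}$. Consequently
\[
S_-\prec N\kappa+N\int_{1/N}^4\frac{\sqrt{\kappa+u}\,\min(u,\kappa)}{u^2}\,du\prec N\sqrt\kappa .
\]
Since $S_-\le N^2\|\bar Z\|$ always, this bound passes to $\E S_-$.
\end{proof}

The last lemma replaces the entries of $Y$ by Gaussian ones. The resolvent bounds it needs are built into the test function, so no local law for $Y$ is required.

\begin{lemma}
In the setting of Theorem 1 or Remark 2, $V(Y)\approx V(H+B)$.
\end{lemma}

\begin{proof}
Put $\nu=\lceil n^{\tau/40}\rceil$, $D=\lceil100/\tau\rceil$, $\eta=\Delta/\nu^2$ and $\Psi=\nu^3\theta$. Fix a smooth $\chi:\mR\to[0,1]$ that equals 1 on $(-\infty,\frac13]$ and 0 on $[\frac23,\infty)$. Let
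\[
(j_1,j_2,j_3)=(K+1,K_{\max}+1,K_{\max}+2),\quad (\ell_1,\ell_2,\ell_3)=(\theta^2,\Delta,\Delta),\quad \xi_i=\frac{\lambda_{j_i}-\gamma_{j_i-p}}{\ell_i}.
\]
It suffices to prove $\xi(Y)\approx\xi(H+B)$. By \eqref{rig} and \eqref{signal}, $\xi_i(H+B)\prec1$. So it is enough to compare the vectors truncated to $[-\nu,\nu]^3$, because that comparison also shows that truncation affects $\xi(Y)$ with probability $O(n^{-c})$.

\medskip\noindent{\it Step 1: smoothing.} Let $\mathcal K$ be the probability density proportional to $\prod_{l=1}^D(u^2+l^2\eta^2)^{-1}$. Its mass outside $[-\nu\eta,\nu\eta]$ is less than $1/(3n)$. By partial fractions, there are real constants $c_l$ such that, for every symmetric $X$,
\[
\mathcal N(E):=\sum_i\int_E^\infty\mathcal K(u-\lambda_i(X))\,du=\sum_{l=1}^Dc_l\im\tr\log(E+\ii l\eta-X).
\]
The quantity $\chi(j-\mathcal N(E))$ equals 1 if $\lambda_j\ge E+\Delta/\nu$, and 0 if $\lambda_j\le E-\Delta/\nu$. Hence, for every $X$,
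\[
\tilde\xi_i=-\nu+\frac1\nu\sum_{|k|\le\nu^2}\chi\big(j_i-\mathcal N(\gamma_{j_i-p}+k\ell_i/\nu)\big)
\]
is within $C/\nu$ of the truncated $\xi_i$. Let $\mathcal Z$ be the set of the $O(\nu^2)$ points $E+\ii l\eta$ that occur here. They satisfy $|z-L|\le C\nu\theta^2$.

\medskip\noindent{\it Step 2: the cutoff.} Let $\kappa^{(r)}_{ab}$ be the $r$th cumulant of $Y_{ab}$ minus that of $(H+B)_{ab}$. For $r\ge2$ we have $|\kappa_{ab}^{(r)}|\le C_r/(nq^{r-2})$, and $\kappa^{(2)}_{ab}=0$ if $a\ne b$. Define
\[
w_a=\sqrt{\theta/n}\,\big(nq\kappa_{ab}^{(3)}M_b\big)_{b\le n},\qquad \mathcal X=\{e_a,w_a:a\le n\},
\]
so that $|w_a|^2\le C\theta$. For $x,y\in\mathcal X$, write $G_{xy}=x^\top(X-z)^{-1}y$. Put $M^*_{xy}=M_a$ if $x=y=e_a$, and $M^*_{xy}=0$ otherwise. We claim that, for $X=H+B$ and $z\in\mathcal Z$,
\begin{equation}\label{good}
G_{xy}-M^*_{xy}\prec\nu^2\theta=\Psi/\nu .
\end{equation}
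For $G_H=(H-z)^{-1}$ in place of $G$, this follows from \eqref{law}. Moreover,
\[
G=G_H-G_HU(\Sigma^{-1}+U^\top G_HU)^{-1}U^\top G_H .
\]
The inverse is bounded w.o.p., since $U^\top MU\le-cI$, $\|\Sigma^{-1}\|\to0$ and $\|U^\top(G_H-M)U\|\prec K\nu^2\theta$. By \eqref{scales}, \eqref{inc} and \eqref{law}, each $x\in\mathcal X$ satisfies $|U^\top G_Hx|^2\prec K^2/n+\theta+K\nu^4\theta^2\le C\theta$. This proves \eqref{good}.

Introduce real coordinates $\Gamma_\alpha(X)$ of two kinds, with $z\in\mathcal Z$. The \emph{trace coordinates} are $\im\tr\log(z-X)$. The \emph{entry coordinates} are the real and imaginary parts of $(G_{xy}-M^*_{xy})/\Psi$; there are at most $n^3$ of them. Given a 1-Lipschitz $F$ with $|F|\le1$, mollify it at scale $1/\nu$, at a cost $O(1/\nu)$, and put
\[
\Phi(X)=F(\tilde\xi)\,\chi\Big(\sum_{\text{entry }\alpha}\Gamma_\alpha^{2D}\Big)=:\varphi(\Gamma(X)).
\]
We shall prove that
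\begin{equation}\label{goal}
\E\Phi(Y)-\E\Phi(H+B)=O(\nu^{15}n^{-\tau/2})=O(n^{-\tau/8}).
\end{equation}
By \eqref{good}, the cutoff equals 1 w.o.p.\ at $H+B$. The case $F\equiv1$ of \eqref{goal} then shows that its mean at $Y$ is $1-O(n^{-\tau/8})$. So \eqref{goal} implies the lemma.

All remaining estimates are made on the support of the cutoff, where $G_{xy}=M_{xy}^*+O(\Psi)$ deterministically. There, H\"older's inequality gives $\sum_{\text{entry}}|\Gamma_\alpha|^{2D-k}\le n^{3k/(2D)}\le\nu^k$. The derivatives of $\tilde\xi_i$ of each fixed order in the trace coordinates have absolute sum $O(\nu)$. Hence
\begin{equation}\label{phi}
\sum_{\alpha_1,\dots,\alpha_k}|\partial_{\alpha_1}\cdots\partial_{\alpha_k}\varphi|\le C\nu^{2k},\qquad k\le D+1 .
\end{equation}

\medskip\noindent{\it Step 3: interpolation.} Let $\partial$ be the derivative in the symmetric entry $(a,b)$. For $a\ne b$,
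\begin{equation}\label{der}
\partial G_{xy}=-G_{xa}G_{by}-G_{xb}G_{ay},\qquad \partial\tr\log(z-X)=2G_{ab},
\end{equation}
and for $a=b$ the right sides are halved. Thus $\partial^r\Gamma_\alpha=O(1/\Psi)$ for $r\ge1$, and $|\partial^r\Phi|\le C\theta^{-r}$ everywhere. Take $Y$ and $H$ independent, and let $Y_u=\E Y+\sqrt u(Y-\E Y)+\sqrt{1-u}(H-\E H)$. By \eqref{cum},
\[
\frac d{du}\E\Phi(Y_u)=\sum_{r=2}^D\frac{u^{r/2-1}}{2(r-1)!}\sum_{a\le b}\kappa_{ab}^{(r)}\,\E\,\partial^r\Phi(Y_u)+O\big(n^2(q\theta)^{-D-1}\big).
\]
The remainder is negligible by \eqref{scales}. By the chain rule and \eqref{phi}, it remains to show that
\begin{equation}\label{term}
\nu^{2r}\Big|\sum_{a\le b}\kappa_{ab}^{(r)}\prod_{i=1}^k\partial^{r_i}\Gamma_{\alpha_i}\Big|\le C\nu^{15}n^{-\tau/2}
\end{equation}
for fixed $\alpha_1,\dots,\alpha_k$ and positive integers $r_i$ with sum $r\le D$.

Call $a$ \emph{marked} if $e_a$ is one of the boundedly many vectors $x,y$ that occur in these coordinates. If neither $a$ nor $b$ is marked, every factor $\partial^{r_i}\Gamma_{\alpha_i}$ is $O(\Psi)$. For an entry coordinate, this is because the two outer resolvent entries of each monomial are $O(\Psi)$. For a trace coordinate, it is because $G_{aa}$, $G_{ab}$ and $G_{bb}$ have imaginary parts $O(\Psi)$. If exactly one of $a,b$ is marked, first derivatives are $O(1)$, and for $r\ge3$ at most $\lfloor r/2\rfloor\le r-2$ factors have higher order. Up to constants, we obtain the following bounds.
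\begin{center}\small
\begin{tabular}{l|c|c|c}
\toprule
Pairs $(a,b)$ & Number & Product & Contribution to \eqref{term}\\
\midrule
both marked, $r\ge2$ & $1$ & $\Psi^{-r}$ & $1/(n\theta^2)$\\
exactly one marked, $r\ge3$ & $n$ & $\Psi^{2-r}$ & $\nu^4/(q\theta)$\\
unmarked, $a=b$, $r\ge2$ & $n$ & $\Psi$ & $\nu^7\theta$\\
unmarked, $a\ne b$, $r\ge4$ & $n^2$ & $\Psi$ & $\nu^{11}\theta/\rho$\\
\bottomrule
\end{tabular}
\end{center}
All four are small enough by \eqref{scales}.

There remains the case $r=3$ with $a\neq b$ unmarked. Call a term \emph{summable} if it has the form $\re(\omega M_bG_{by})$, where $\omega=O(1)$ and $y\in\mathcal X$ do not depend on $b$, or this form with $a$ and $b$ exchanged. By the definition of $w_a$,
\[
\sum_b\kappa^{(3)}_{ab}M_bG_{by}=\frac{\sqrt{n/\theta}}{nq}\,G_{w_ay}=O\Big(\frac{\sqrt{n/\theta}\,\Psi}{nq}\Big).
\]
Omitting boundedly many $b$ preserves this bound. So a summable term contributes $O(\nu^9\sqrt{\theta/\rho})$ to \eqref{term}, once the sum is symmetrized to run over all $a\ne b$. A term of size $O(\Psi^3)$ contributes $O(\nu^{15}n\theta^3/q)=O(\nu^{15}\sqrt{\theta/\rho})$, since $n\theta^5\le1$. Each of the three possible products is a sum of boundedly many terms of these two types.
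\begin{itemize}
\item A product of three first derivatives is $O(\Psi^3)$.
\item By \eqref{der}, a second derivative equals $M_b\omega_a+M_a\omega_b+O(\Psi^2)$, where $\omega_a=O(\Psi)$ is real and does not depend on $b$. A first derivative is the real part of a linear combination of expressions $\Theta=G_{ab}$ or $\Theta=G_{xa}G_{by}/\Psi$. Their product is summable up to $O(\Psi^3)$.
\item Up to $O(\Psi^3)$ and the exchange of $a$ and $b$, a third derivative is the real part of a linear combination of $\Theta G_{aa}G_{bb}$ and $G_{xa}G_{ay}G_{ab}G_{bb}/\Psi$. In the first, substitute $G_{aa}G_{bb}=M_bG_{aa}+M_a(G_{bb}-M_b)+O(\Psi^2)$. In the second, substitute $G_{bb}=M_b+O(\Psi)$.
\end{itemize}
This proves \eqref{term}, and hence the lemma.
\end{proof}

\section{Proof of Theorem 1}

Put $j=K_{\max}+1-p$, so that $m+1\le j\le m+1+K$. Let $k=\lceil t^{-1/2}\rceil$, $h_*=(3\pi/2)^{2/3}$ and
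\[
\zeta=h_*^{-1}N^{2/3}m^{1/3}g_{m+1}(\bar Z).
\]
The law of $\zeta$ is the same for $Y=A/q$ and $Y=W$, and $\zeta\prec1$ by \eqref{goe}. We first show that $g_j(H)/\Delta\approx h\zeta$. Write $\xi\preceq\xi'$ if $\E F(\xi)\le\E F(\xi')+Ct\Delta$ for all nondecreasing 1-Lipschitz $F$. Let $x$ be the ordered spectrum of $H_t$, and realize the spectrum of $H$ as that of $\diag(x)+\sqrt tZ_n$.

\medskip\noindent{\it Step 1: a smaller GOE has wider gaps.} By Weyl's inequality, the spectra of $H$ and $H_t$ differ by $O(\sqrt t)$ w.o.p. Compare their values of $\lambda_1-\lambda_i$ at $i=\lfloor n\sqrt t\rfloor$. By \eqref{quant} and \eqref{rig}, this gives $h_t=h+O(t^{1/6})$.

The ratio $f_*(2-u)/\sqrt u$ decreases from $1/\pi$, so $f_*(2-u)^3\le\frac3{2\pi^2}\int_{2-u}^2f_*$. The upper quantile function of $f_*$ at level $v$ therefore has slope at least $\frac23h_*v^{-1/3}$ in absolute value. Hence
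\[
\beta_i-\beta_{i+1}\ge h_*(n/N)^{2/3}\Delta_i,\qquad 1\le i<N .
\]
For $i\le2m$, this is an equality up to a factor $1+O((m/N)^{2/3})$. Put $\sigma=(1+t^{1/7})(h/h_*)(N/n)^{2/3}$. By \eqref{quant} for $H_t$, we have $\gamma_i^t-\gamma_{i+1}^t\le\sigma(\beta_i-\beta_{i+1})$ for all $i<N$. So there is a nondecreasing 1-Lipschitz function $\phi$ with $\phi(\sigma\beta_i)=\gamma_i^t$ for $1\le i\le N$.

Let $y$ be the spectrum of an independent copy of $\sigma\bar Z$. Define
\[
x_a'=\max\{\phi(y_a),x_{N+1}\}\quad(a\le N),\qquad x_a'=x_a\quad(a>N).
\]
Then $x'$ is ordered, and its first $N-1$ gaps are at most those of $y$. The spectrum of $\diag(y)+\sqrt tZ_N$ has the law of that of
\[
R=(\sigma^2+tN/n)^{1/2}\bar Z=\{1+O(t^{2/3})\}\sigma\bar Z .
\]
By Lemma 2, $g_j(\diag(x')+\sqrt tZ_n)$ is stochastically smaller than $g_j(R)$.

For $a\le N$ we have $|x_a'-x_a|\le|y_a-\sigma\beta_a|+|x_a-\gamma_a^t|$. Thus $\|x'-x\|_\infty\prec n^{-2/3}$ and $\|x'-x\|_1\prec1$, by \eqref{rig} and \eqref{goe}. Move the initial vector along the segment from $x$ to $x'$. Almost everywhere, the $i$th eigenvalue has derivative $\sum_{a\le N}(x_a'-x_a)v_i(a)^2$. By Lemma 3, for $i\le 2m$ its expected total displacement is at most $t\Delta$. Therefore
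\begin{equation}\label{one}
g_j(H)\preceq g_j(R).
\end{equation}

\medskip\noindent{\it Step 2: gaps decrease with their index.} For $1\le l\le k$, add a large constant to $x_1,\dots,x_l$, and call the result $x^+$. No gap of $x$ has decreased. So, by Lemma 2, $g_{j+l}(H)$ is stochastically smaller than $g_{j+l}(\diag(x^+)+\sqrt tZ_n)$. By Lemma 3 and \eqref{stick}, the latter equals $g_j(H)+O_\prec(kt^2\Delta)$. Hence
\begin{equation}\label{two}
g_{j+l}(H)\preceq g_j(H),\qquad l\le k .
\end{equation}
Apply the same argument to $R$, starting from the zero vector. The eigenvectors of $R$ are uniform on the sphere, so \eqref{stick} applies with $\alpha=(K+k)/N\le t^2\Delta$. This gives
\begin{equation}\label{three}
g_{i+l}(R)\preceq g_i(R),\qquad i\le m+1,\quad l\le K+k .
\end{equation}

\medskip\noindent{\it Step 3: the means agree.} By \eqref{one}--\eqref{three}, for $1\le l\le k$,
\[
g_{j+l}(H)\preceq g_j(H)\preceq g_{m+1}(R)\preceq g_{m+1-l}(R).
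\]
Average the two ends over $l$. Both sums telescope. By \eqref{quant}, \eqref{rig} and \eqref{goe}, both averages equal $h\Delta_m\{1+O(t^{1/7})\}+O_\prec(\Delta/k)$. Therefore
\[
\E g_{m+1}(R)-\E g_j(H)\le Ct^{1/7}\Delta .
\]
If $F$ is 1-Lipschitz, the two functions $u\mapsto\{u\pm F(u)\}/2$ are nondecreasing and 1-Lipschitz. Applying $g_j(H)\preceq g_{m+1}(R)$ to them gives $|\E F(g_j(H))-\E F(g_{m+1}(R))|\le Ct^{1/7}\Delta$. Since $g_{m+1}(R)/\Delta=h\zeta\{1+O(t^{1/7})\}$, we conclude that $g_j(H)/\Delta\approx h\zeta$.

\medskip\noindent{\it Step 4: conclusion.} Since $K/m=O(n^{-1/5})$, equations \eqref{quant}, \eqref{rig} and \eqref{signal} give $V_1(H+B)=h+O_\prec(n^{-c})$. They also give $V_2(H+B)=g_j(H)/\Delta+O_\prec(n^{-\tau})$. By Lemma 5,
\[
V(Y)\approx(h,h\zeta).
\]
As $h\asymp1$ and $\zeta\prec1$, the scale $h$ cancels. Thus $V_1(Y)>0$ with probability $1-O(n^{-c})$, and $V_2(Y)/V_1(Y)\approx\zeta$. By Lemma 4, the density of $\zeta$ is $O(n^\epsilon)$ for every $\epsilon>0$. Approximating indicators of half-lines by Lipschitz functions, and decreasing $c$, we find that both $F_T(x)$ and $F_{T_W}(x)$ equal
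\begin{equation}\label{final}
\mathbb P(\zeta\ge m/x)+O(n^{-c}),
\end{equation}
uniformly in $x>0$. For $x\le0$, both are $O(n^{-c})$. \qed

\medskip\noindent{\it Proof of Remark 2.} Here $p=K$. Theorem 2.11 of Alt et al.\ (2020) states that, for fixed $m$, the top $m+2$ eigenvalues of $H$ have the same joint limit as those of the GOE, after a common centering and scaling. This limit has a density, and the ratio is unaffected by centering and scaling. By \eqref{signal} and Lemma 5, $T$ and $T_W$ converge to the same continuous law on $(0,\infty)$. Their distribution functions therefore converge uniformly. \qed

\section{Proof of Theorem 2}

Take $K=4^l$, with either $l=0$ or $K\asymp n^{1/20}$. Let $J_d$ be the $d\times d$ matrix of ones, and put
\[
Q=J_K+\tfrac14(J_4-2I_4)^{\otimes l}.
\]
Its entries lie in $\{3/4,5/4\}$. One eigenvalue is $K+\sqrt K/4$, and the others are $\pm\sqrt K/4$. Let $p$ be the number of positive eigenvalues, and let $r=K_{\max}+1-p=O(n^{2/5})$.

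Call the first $r$ nodes hubs, place them in community 1, and give them $\omega_a=1$. Divide the other nodes as evenly as possible among the $K$ communities, and give them $\omega_a=\varepsilon$, a small constant. Set
\[
P_{ab}=\bar\rho\,\omega_a\omega_bQ_{g(a)g(b)},\qquad \bar\rho=1/(2\sqrt K).
\]
The nonzero eigenvalues of $P$ are those of $\bar\rho\,\Omega^{1/2}Q\Omega^{1/2}$, where $\Omega$ is diagonal with $\Omega_{uu}=\sum_{g(a)=u}\omega_a^2\ge\varepsilon^2n/(2K)$. So $P$ has rank $K$, has $p$ positive eigenvalues, and satisfies $\tilde\lambda_K(P)\ge\varepsilon^2n/(16K)$. Conditions (C1)--(C3) hold, and all entries of $P$ have the same order.

With $\bar q=\sqrt{n\bar\rho}$, write
\[
\frac A{\bar q}=\frac P{\bar q}+X+\mathcal E,\qquad X=\begin{pmatrix}0&S\\S^\top&0\end{pmatrix},
\]
where $S$ is the block of $(A-\E A)/\bar q$ between the hubs and the other nodes. The hub block of $\mathcal E$ has norm at most $r/\bar q\to0$. For the other block we use Theorem 5.2 of Lei and Rinaldo (2015). It states that a centered adjacency matrix with edge probabilities at most $d/n$, where $d\ge\log n$, has norm at most $C\sqrt d$ with probability tending to one. Hence $\|\mathcal E\|\le C\varepsilon$ with probability tending to one, for an absolute constant $C$.

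The rows of $S$ are independent and identically distributed, so $\E SS^\top=\sigma^2I_r$, where $\varepsilon/4\le\sigma^2\le2\varepsilon$. Computing the variances of the entries gives
\[
\E\|SS^\top-\sigma^2I_r\|_F^2\le C(r^2/n+r/\bar q^2)\to0 .
\]
Thus the top $r$ eigenvalues $\sigma_i$ of $X$ all equal $\sigma+o_{\mathbb P}(1)$, and the next one is zero. The corresponding eigenvectors are $v_i=(u_i,S^\top u_i/\sigma_i)/\sqrt2$, with $u_1,\dots,u_r$ orthonormal.

Let the columns of $U$ be an orthonormal basis of the range of $P$, and split $U$ into its hub rows $U_1$ and its other rows $U_2$. Then
\[
\sum_{i\le r}|U^\top v_i|^2\le\|U_1\|_F^2+\sigma_r^{-2}\|SU_2\|_F^2=o_{\mathbb P}(1).
\]
Indeed, $\|U_1\|_F^2=O(rK^2/n)$ as in \eqref{inc}, and $\E\|SU_2\|_F^2=O(rK/n)$. The positive eigenvalues of $P/\bar q$ diverge, so Lemma 1 applies with $j=r$, $\Lambda=1$ and $\delta=\varepsilon$. Together with Weyl's inequality and $p+r=K_{\max}+1$, it shows that, with probability tending to one,
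\[
\lambda_{K+1}(A/\bar q)\le\sigma+C\varepsilon,\qquad \lambda_{K_{\max}+1}(A/\bar q)\ge\sigma-C\varepsilon,\qquad \lambda_{K_{\max}+2}(A/\bar q)\le C\varepsilon .
\]
So $T\le C'\sqrt\varepsilon$ for an absolute constant $C'$, and $F_T(x)\to1$ if $\varepsilon$ is small enough.

Under \eqref{kmax}, $F_{T_W}(x)\to0$ by \eqref{final} and $\zeta\prec1$. For fixed $m$, $T_W$ has a continuous limit law on $(0,\infty)$, so $\lim F_{T_W}(x)<1$ for small $x$. \qed

\section{Verifying Condition (C4)}

Suppose that $\min s_{ab}\ge c>0$, and put $d_{ab}^2=n^{-1}\sum_e(s_{ae}-s_{be})^2$. We show that (C4) holds if either
\begin{equation}\label{crit}
\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\min_a\frac1n\sum_b\frac1{(\epsilon+d_{ab})^{2}}=\infty
\qquad\text{or}\qquad \max s_{ab}\le(2-c)\min s_{ab}.
\end{equation}
Take $c_4$ small, and let $s_*=\min s_{ab}-c_4$. The imaginary part of \eqref{dyson} gives $\im M_a\ge s_*|M_a|^2n^{-1}\sum_b\im M_b$. Hence $n^{-1}\sum_b|M_b|^2\le1/s_*$. Subtracting two of the equations gives $|M_b|^{-1}\le|M_a|^{-1}+d_{ab}/\sqrt{s_*}+Cn^{-1/2}$. Combining these bounds,
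\[
\frac1n\sum_b\Big(\frac{\sqrt{s_*}}{|M_a|}+Cn^{-1/2}+d_{ab}\Big)^{-2}\le s_*^{-2}.
\]
This bounds $|M_a|$ under the first alternative in \eqref{crit}. It also does so under the second, where $d_{ab}\le(1-c/2)s_*$.

The first alternative holds for an SBM with communities of size $\asymp n$, since $d_{ab}=0$ within a community. It holds for a DCSBM on such communities if the $\omega_a$ in each are evenly spread over a fixed compact interval in $(0,\infty)$, since then $d_{ab}\le C|\omega_a-\omega_b|$ within a community. It holds for the balanced planted partition model with any $K$, since $d_{ab}=0$ within a community and $d_{ab}\le CK^{-1/2}$ otherwise. The second alternative holds for the model of Section S.4 with $\varepsilon=1$ and $K\to\infty$. In particular, (C1)--(C4) are compatible with $\rho\to0$.

\section*{REFERENCES}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
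\item Aggarwal, A. and J. Huang (2023). Edge rigidity of Dyson Brownian motion with general initial data. arXiv:2308.04236.
\item Ajanki, O., L. Erd\H{o}s, and T. Kr\"uger (2017). Universality for general Wigner-type matrices. {\it Probab. Theory Related Fields} 169.
\item Ajanki, O., L. Erd\H{o}s, and T. Kr\"uger (2019). Quadratic vector equations on complex upper half-plane. {\it Mem. Amer. Math. Soc.} 261.
\item Alt, J., L. Erd\H{o}s, T. Kr\"uger, and D. Schr\"oder (2020). Correlated random matrices: band rigidity and edge universality. {\it Ann. Probab.} 48. Numbering as in arXiv:1804.07744.
\item Anderson, G., A. Guionnet, and O. Zeitouni (2010). {\it An Introduction to Random Matrices}. Cambridge University Press.
\item Bourgade, P. (2022). Extreme gaps between eigenvalues of Wigner matrices. {\it J. Eur. Math. Soc.} 24.
\item Bourgade, P. and J. Huang (2026). Loop equations characterize random matrix statistics. arXiv:2607.07617.
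\item Erd\H{o}s, L. and H.-T. Yau (2015). Gap universality of generalized Wigner and $\beta$-ensembles. {\it J. Eur. Math. Soc.} 17.
\item Erd\H{o}s, L., H.-T. Yau, and J. Yin (2012). Rigidity of eigenvalues of generalized Wigner matrices. {\it Adv. Math.} 229.
\item Holland, P., K. Laskey, and S. Leinhardt (1983). Stochastic blockmodels: first steps. {\it Social Networks} 5.
\item Karrer, B. and M. Newman (2011). Stochastic blockmodels and community structure in networks. {\it Phys. Rev. E} 83.
\item Knowles, A. and J. Yin (2013). The isotropic semicircle law and deformation of Wigner matrices. {\it Comm. Pure Appl. Math.} 66.
\item Landon, B., P. Lopatto, and J. Marcinek (2020). Comparison theorem for some extremal eigenvalue statistics. {\it Ann. Probab.} 48.
\item Landon, B. and H.-T. Yau (2017). Convergence of local statistics of Dyson Brownian motion. {\it Comm. Math. Phys.} 355.
\item Lei, J. (2016). A goodness-of-fit test for stochastic block models. {\it Ann. Statist.} 44.
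\item Lei, J. and A. Rinaldo (2015). Consistency of spectral clustering in stochastic block models. {\it Ann. Statist.} 43.
\item Lytova, A. and L. Pastur (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. {\it Ann. Probab.} 37.
\item Mangoubi, O. and N. Vishnoi (2023). Private covariance approximation and eigenvalue-gap bounds for complex Gaussian perturbations. arXiv:2306.16648.
\item Onatski, A. (2009). Testing hypotheses about the number of factors in large factor models. {\it Econometrica} 77.
\item Tao, T. and V. Vu (2011). Random matrices: universality of local eigenvalue statistics. {\it Acta Math.} 206.
\item Wu, Y., X. Ding, J. Zhang, W. Lan, and C.-L. Tsai (2026). A spectral inference method for determining the number of communities in networks. arXiv:2603.04315.
\item Wu, Y., J. Zhang, W. Lan, and C.-L. Tsai (2024). An eigengap ratio test for determining the number of communities in network data. arXiv:2409.05276.
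\end{list}

\end{document}
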